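# Dimension thresholds for the exactness of local minimizers in joint diagonalization on the oblique manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the off-diagonal parts of $X^*A_1X,\dots,X^*A_NX$ over $n\times p$ matrices with unit columns, a test problem for Riemannian line-search methods. We ask how large $n$ must be for every second-order stationary point to have cost zero. This holds for all real symmetric data if $n>N(p-1)$, and for all complex Hermitian data if $n>N(p-2)+\lceil N/2\rceil$. Both bounds are sharp: in every smaller dimension $n\ge\max\{p,3\}$, some data have both a point of cost zero and a spurious local minimizer. For real symmetric Gaussian perturbations of $\tau I$, with $p$ fixed and $N,\tau\to\infty$, the threshold is halved. With probability tending to one, no point has cost zero if $n\le N(p-1)/2$, and every second-order stationary point has cost zero if $n\ge(1+\varepsilon)N(p-1)/2$, for any fixed $\varepsilon>0$.

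**Keywords** Joint diagonalization · oblique manifold · spurious local minimizers · random matrices · non-monotone line search.

**Mathematics Subject Classification** 90C26 · 65K05 · 15A63 · 60B20.

## 1 Introduction

Let $N\ge1$ and $p\ge2$, and let $A_1,\dots,A_N$ be self-adjoint $n\times n$ matrices over $\mathbb K=\mathbb R$ or $\mathbb C$. This paper concerns the joint diagonalization problem

$$\min_{X\in\mathcal{OB}(n,p)}F(X):=\sum_{i=1}^N\|\mathrm{off}(X^*A_iX)\|_F^2. \tag{1}$$

Here $\mathrm{off}(\cdot)$ sets the diagonal to zero, and the oblique manifold $\mathcal{OB}(n,p)$ consists of the matrices $X=[x_1,\dots,x_p]\in\mathbb K^{n\times p}$ with unit columns. Absil and Gallivan [1] proposed this model for independent component analysis. We call $X$ an *exact diagonalizer* if $F(X)=0$.

Oviedo [12] proved that Riemannian line-search methods with a condition of Zhang–Hager type [16] drive the gradient to zero. He tested one of them on (1) with $n$ much larger than $p$, for instance $(n,p,N)=(500,100,5)$. Both his theorem and his stopping test concern stationarity, so they leave open what has been computed. This suggests a question: how large must $n$ be for every local minimizer of (1) to be an exact diagonalizer?

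For $n>N(p-1)$, an exact diagonalizer can be built one column at a time, as in [7]. Topological arguments give existence in some smaller dimensions [4]. These results do not address local minimizers. Rank-deficient solutions are a known difficulty in non-orthogonal joint diagonalization [10], and non-global stationary points have been observed for a related rectangular problem on the Stiefel manifold [9]. We know of no earlier dimension threshold for the local minimizers of (1).

The closest results concern other problems. Rank thresholds are known for Burer–Monteiro factorizations [6,15]. Montanari and Subag [11] solve systems of independent Gaussian homogeneous equations on a sphere, with almost as many equations as unknowns, by exploiting negative curvature on the kernel of the Jacobian. We borrow that idea in Section 5. In (1), however, each matrix is shared by $\binom p2$ equations, and we must control every stationary point of positive cost, however small the cost is.

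In this work we find the exact threshold for arbitrary data over both fields (Theorem 1). Over $\mathbb R$ the sufficiency of $n>N(p-1)$ is elementary, and the main point is that the bound cannot be lowered, even by discarding a null set of data. For $p+1\le n\le(N-1)(p-1)$, spurious local minimizers also occur with real positive definite data and orthonormal columns (Theorem 2). In contrast, for Gaussian perturbations of a growing multiple of the identity, with $p$ fixed and $N\to\infty$, the threshold is asymptotic to $N(p-1)/2$ (Theorem 3). This is where the number of unknowns reaches the number of equations.

Section 2 collects the optimality conditions. Sections 3, 4 and 5 treat arbitrary, positive definite and random data. Section 6 draws the consequences for line-search methods, and Section 7 concludes.

## 2 Elements of the oblique manifold

The oblique manifold is a product of spheres, with metric $\mathrm{Re}\,\mathrm{tr}(V^*W)$. A matrix $W=[w_1,\dots,w_p]$ is tangent at $X$ if $\mathrm{Re}\,x_j^*w_j=0$ for all $j$. Put

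$$R_i=\mathrm{off}(X^*A_iX),\qquad D_i(W)=\mathrm{off}(X^*A_iW+W^*A_iX),$$

$$M_j=\sum_{i}\sum_{l\ne j}A_ix_lx_l^*A_i,\qquad \lambda_j=x_j^*M_jx_j,\qquad\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p).$$

Then $\lambda_j\ge0$ and $F(X)=\sum_j\lambda_j$. The Euclidean gradient is $4\sum_iA_iXR_i$. Hence $X$ is stationary if and only if

$$\sum_iA_iXR_i=X\Lambda,\qquad\text{that is,}\qquad M_jx_j=\lambda_jx_j\quad\forall j. \tag{2}$$

The formula for the Riemannian Hessian on a sphere [3] gives

$$\tfrac14\mathrm{Hess}\,F(X)[W,W]=\tfrac12\sum_i\|D_i(W)\|_F^2+\sum_i\mathrm{tr}(R_iW^*A_iW)-\sum_j\lambda_j\|w_j\|^2. \tag{3}$$

**Definition 1** A *second-order point* is a stationary point with positive semidefinite Hessian. A local minimizer is *spurious* if it is not global.

The cost does not change if a column is multiplied by a scalar of modulus one. It is also unchanged if each $A_i$ is replaced by $\sum_kO_{ik}A_k$, where $O$ is a real orthogonal matrix. We write $a\vee b=ab^*+ba^*$. For matrices, $\|\cdot\|$ is the operator norm.

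## 3 The threshold for arbitrary data

Define

$$n_*=N(p-1)\quad\text{if }\mathbb K=\mathbb R,\qquad n_*=N(p-2)+\lceil N/2\rceil\quad\text{if }\mathbb K=\mathbb C.$$

The first lemma uses the fact that $F$ is quadratic in each column, which also underlies the algorithm in [14].

**Lemma 1** *At a second-order point, $\lambda_j$ is the least eigenvalue of $M_j$ for every $j$. If $n>N(p-1)$, the Hessian at any stationary point with $F(X)>0$ has an eigenvalue at most $-4F(X)/p$.*

*Proof* If the only nonzero column of $W$ is a unit vector $w_j=v\perp x_j$, then (3) equals $v^*M_jv-\lambda_j$. Together with (2), this gives the first claim.

For the second, choose $j$ with $\lambda_j\ge F(X)/p$. Since $\mathrm{rank}\,M_j\le N(p-1)<n$, there is a unit vector $v\in\ker M_j$. It is orthogonal to $x_j$ by (2). ∎

Over $\mathbb C$, moving two columns does better.

**Lemma 2** *Let $\mathbb K=\mathbb C$ and $n>n_*$. The Hessian at any stationary point with $F(X)>0$ has an eigenvalue at most $-4F(X)/(p(p-1))$.*

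*Proof* Relabel the columns so that $\rho:=\sum_i|x_1^*A_ix_2|^2\ge F(X)/(p(p-1))$. Then $\lambda_1,\lambda_2\ge\rho$. Take $W=[u,v,0,\dots,0]$ with $u\perp x_1$ and $v\perp x_2$. The matrices $D_i(W)$ are determined by the entries

$$u^*A_ix_2+x_1^*A_iv,\qquad u^*A_ix_l,\qquad x_l^*A_iv\qquad(l\ge3).$$

These form a vector $\mathcal D(u,v)\in\mathbb C^{N(2p-3)}$ that is complex linear in $(\bar u,v)$.

Let $r\ne0$ collect the corresponding entries of the $R_i$. Stationarity gives $\mathrm{Re}\,r^*\mathcal D(u,v)=0$ for all $(u,v)$, so $\mathcal D$ is not onto. Its domain has complex dimension $2(n-1)\ge N(2p-3)$. Hence $\mathcal D(u,v)=0$ for some pair with $\|u\|^2+\|v\|^2=1$.

For $|\zeta|=1$, the pair $(\bar\zeta u,\zeta v)$ is also in the kernel. On this pair, (3) is at most

$$2\,\mathrm{Re}\Big(\zeta^2\sum_i\overline{(R_i)_{12}}\,u^*A_iv\Big)-\rho.$$

A suitable $\zeta$ makes the first term nonpositive. ∎

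We now construct bad data. Split $\mathbb K^n=E\oplus E_3\oplus\dots\oplus E_p$ orthogonally. Let $e_1,\dots,e_d$ be an orthonormal basis of $E$, and let $e_{j1},\dots,e_{jd_j}$ be one of $E_j$. We require $1\le d_j\le N$, and $1\le d\le N$ over $\mathbb R$ or $1\le d\le\lceil N/2\rceil$ over $\mathbb C$. Every $n$ between $p-1$ and $n_*$ arises in this way.

Over $\mathbb C$ we also put $e_{d-1+i}=\sqrt{-1}\,e_i$ for $2\le i\le d$. All remaining undefined vectors are zero. With $P_{E^\perp}$ the orthogonal projector onto $E^\perp$, set

$$A_1=e_1e_1^*-2\sum_{i=2}^de_ie_i^*+2P_{E^\perp},\qquad A_i=2\Big(e_1\vee e_i+\sum_{j\ge3}e_{j1}\vee e_{ji}\Big)\quad(2\le i\le N). \tag{4}$$

**Lemma 3** *For the data (4), the point $\bar X=[e_1,e_1,e_{31},\dots,e_{p1}]$ is a local minimizer, and $F(\bar X)=2$.*

*Proof* The matrices are block diagonal, so the only nonzero residual above the diagonal is $e_1^*A_1e_1=1$.

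For $u\perp e_1$ let $x(u)=(e_1+u)/\sqrt{1+\|u\|^2}$. Up to scalars of modulus one, a point near $\bar X$ has columns $x(u)$, $x(v)$ and $\xi=(x_3,\dots,x_p)$, with $u,v$ small. Since $|a|^2+|b|^2\ge\frac12|a-b|^2$,

$$\tfrac12F(X)\ge\varphi(u,v;\xi):=\sum_i|x(u)^*A_ix(v)|^2+\tfrac12\sum_{i}\sum_{j\ge3}|x_j^*A_i(x(u)-x(v))|^2. \tag{5}$$

For every $\xi$, the origin is a critical point of $\varphi(\cdot,\cdot;\xi)$ with value $1$.

Write $u=y+h$ and $v=y-h$. Let primes and double primes denote components in $E$ and $E^\perp$. At $\bar\xi=(e_{31},\dots,e_{p1})$, the quadratic part of $\varphi$ has three contributions.

1. The term $i=1$ of the first sum gives
$$2\,\mathrm{Re}\,u^*A_1v-\|u\|^2-\|v\|^2=-6\|y'\|^2+2\|y''\|^2+2\|h'\|^2-6\|h''\|^2.$$
2. The terms $i\ge2$ give
$$4\sum_{i\ge2}|u^*e_i+e_i^*v|^2\ge16\sum_{i\ge2}(\mathrm{Re}\,e_i^*y)^2=16\|y'\|^2.$$
Over $\mathbb C$, the last equality uses $2d-1\le N$.
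3. The second sum gives $8\|h''\|^2$.

The total is at least $2\|y\|^2+2\|h\|^2$. By continuity, there is a ball about the origin on which $\varphi(\cdot,\cdot;\xi)$ is convex for all $\xi$ near $\bar\xi$. On this ball $\varphi\ge1$, and (5) proves the lemma. ∎

**Theorem 1**

1. *If $n>n_*$, then for all data every second-order point of (1) is an exact diagonalizer.*
2. *If $\max\{p,3\}\le n\le n_*$, some data have both a spurious local minimizer and an exact diagonalizer with orthonormal columns.*
3. *If $\mathbb K=\mathbb R$ and $n=n_*\ge\max\{p,3\}$, spurious local minimizers exist for a nonempty open set of data.*

*Proof* Part 1 follows from Lemmas 1 and 2.

For part 2, use (4) and Lemma 3. If $p=2$, then $d=n\ge3$ and $[e_2,e_3]$ is exact. If $p\ge3$, the hypothesis forces $N\ge2$, and we may choose $d_3\ge2$. An exact diagonalizer is then

$$\Big[e_1,\ \tfrac{e_{31}+e_{32}}{\sqrt2},\ \tfrac{e_{31}-e_{32}}{\sqrt2},\ e_{41},\dots,e_{p1}\Big].$$

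In part 3 we have $d=d_j=N$. Perturb the data slightly. Inequality (5) still holds, and $\varphi(\cdot,\cdot;\xi)$ remains convex on a fixed ball for all $\xi$ in a fixed neighborhood of $\bar\xi$. The function $u\mapsto\varphi(u,u;\xi)$ does not depend on $\xi$. By the implicit function theorem it has a critical point $u_A$ near zero, with value $\varphi_A$ near $1$. Since $\varphi$ is symmetric in $(u,v)$, the point $(u_A,u_A)$ is critical for $\varphi(\cdot,\cdot;\xi)$ for every $\xi$. Thus $F\ge2\varphi_A$ on a fixed neighborhood of $\bar X$.

To attain this value, put $x_1=x_2=x(u_A)$. For $j=3,\dots,p$, let $x_j$ be the normalized projection of $e_{j1}$ onto the orthogonal complement of $\{A_ix_l:1\le i\le N,\ 2\le l<j\}$. For the unperturbed data these vectors are linearly independent and orthogonal to $e_{j1}$. Hence $X$ tends to $\bar X$ as the perturbation vanishes. It has cost $2\varphi_A$, so it is a local minimizer. It is spurious because the exact diagonalizer from part 2 now has cost near zero. ∎

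**Remark 1** All the instances of (1) reported in [12] satisfy $n>N(p-1)$, so their second-order points are exact diagonalizers. The instance $(500,100,5)$ qualifies narrowly, since $n_*=495$. With one more column, part 3 applies instead.

## 4 Positive definite data

The example (4) has indefinite matrices and two equal columns. Both features can be removed at the price of one matrix.

**Theorem 2** *Let $\mathbb K=\mathbb R$ and $p+1\le n\le(N-1)(p-1)$. There are positive definite $A_1,\dots,A_N$ for which (1) has an exact diagonalizer and a spurious local minimizer, both with orthonormal columns.*

*Proof* The hypothesis forces $N\ge3$. Use the splitting of Section 3, now with $2\le d\le N-1$ and $1\le d_j\le N-1$. For $K>0$ put

$$A_1=e_1e_1^\top-e_2e_2^\top+2\sum_{i\ge3}e_ie_i^\top+2\sum_{j\ge3}\Big(e_{j1}\vee e_{j2}-\sum_{i\ge3}e_{ji}e_{ji}^\top\Big),$$

$$A_2=K\,e_1\vee e_2,\qquad A_i=K\Big(e_2\vee e_i+\sum_{j\ge3}e_{j1}\vee e_{ji}\Big)\ \ (3\le i<N),\qquad A_N=KI.$$

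Let $\bar X$ have columns $\bar x_{1,2}=(e_1\pm e_2)/\sqrt2$ and $\bar x_j=e_{j1}$ for $j\ge3$. Then $A_1$ interchanges $\bar x_1$ and $\bar x_2$, and $F(\bar X)=2$.

Since $n>p$, either $d\ge3$ or some $d_j\ge2$. In the first case, replace $\bar x_1,\bar x_2$ by $e_1,e_3$. In the second, replace $\bar x_1,\bar x_2,\bar x_j$ by $e_1,(e_{j1}\pm e_{j2})/\sqrt2$. Either way we obtain an orthonormal exact diagonalizer.

Near $\bar X$, write $x_k$ as the normalization of $\bar x_k+w_k$ with $w_k\perp\bar x_k$, for $k=1,2$. For $j\ge3$, write $x_j$ as the normalization of $\xi_j+w_j$, with $\xi_j$ a unit vector in $E^\perp$ and $w_j\in E$. Then

$$\tfrac12F(X)\ge\psi(W;\xi):=\sum_i\sum_{k=1}^2\sum_{j>k}(x_k^\top A_ix_j)^2.$$

For every $\xi$, the point $W=0$ is critical for $\psi$, with value $1$.

Put $w_{1,2}=(a\pm b)/\sqrt2$, and denote coordinates by $a_i=e_i^\top a$ and $a_{ji}=e_{ji}^\top a$. At $\xi_j=e_{j1}$, the matrix $A_1$ contributes the quadratic form

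$$\begin{aligned}\mathcal Q(W)={}&a^\top(A_1-I)a-b^\top(A_1+I)b\\&+\sum_{j\ge3}\big[(2a_{j2}+e_1^\top w_j)^2+(2b_{j2}-e_2^\top w_j)^2\big].\end{aligned}$$

The other matrices contribute $K^2$ times a fixed positive semidefinite form. Its kernel is given, for $i\ge2$ and $j\ge3$, by

$$a^\top A_ie_1=b^\top A_ie_2,\qquad a^\top A_ie_{j1}=-w_j^\top A_ie_1,\qquad b^\top A_ie_{j1}=-w_j^\top A_ie_2. \tag{6}$$

Tangency means $a_1+b_2=a_2+b_1=0$. With the first equation of (6), it gives $a_1=a_2=0$ and $b\in E^\perp$. The other two equations give:

- $w_j\perp e_1,e_2$, from $i=2$;
- $a_{j1}=b_{j1}=0$, from $i=N$;
- $a_{ji}=0$ and $e_i^\top w_j=-b_{ji}$, from $3\le i<N$.

On this kernel, therefore,

$$\mathcal Q(W)=\sum_{i\ge3}a_i^2+\sum_{j\ge3}\Big(3a_{j2}^2+3b_{j2}^2+\sum_{i\ge3}b_{ji}^2\Big),$$

which vanishes only at $W=0$. By compactness of the unit sphere, the full quadratic part of $\psi$ is positive definite for large $K$. As in Lemma 3, $\bar X$ is then a local minimizer.

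Finally, fix such a $K$ and replace $A_N$ by $K'I$ with $K'\ge K$. This adds to $F$ a nonnegative term that vanishes at both orthonormal points. Now mix the data by an orthogonal matrix with last column $N^{-1/2}(1,\dots,1)^\top$. The cost is unchanged, and each new matrix is $K'N^{-1/2}I$ plus a matrix independent of $K'$. All of them are positive definite for large $K'$. ∎

## 5 The threshold for Gaussian data

In this section $\mathbb K=\mathbb R$ and

$$A_i=\tau I+G_i,\qquad G_i=(B_i+B_i^\top)/\sqrt2, \tag{7}$$

where all entries of the $B_i$ are independent standard Gaussians. Up to scaling, this is the model used in [12], with its diagonal shift replaced by a scalar one.

Fix $p\ge2$ and $\varepsilon>0$. Until Theorem 3, assume

$$(1+\varepsilon)N(p-1)/2\le n\le N(p-1). \tag{8}$$

Constants in $O(\cdot)$ depend only on $p$ and $\varepsilon$. Put $q=\binom p2$ and $\delta=\varepsilon/(2+2\varepsilon)$. For large $N$,

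$$\kappa:=p(n-p)-Nq\ge\delta pn.$$

Let $\Omega$ be the closed convex set of tuples $G=(G_i)$ satisfying

$$\Big\|\sum_ic_iG_i\Big\|\le L\sqrt n\,\|c\|\qquad\forall c\in\mathbb R^N.$$

Equivalently, $\sum_i(u^\top G_iv)^2\le L^2n$ for all unit vectors $u,v$. For unit $c,u,v$, the variable $\sum_ic_iu^\top G_iv$ is centered Gaussian with variance at most $2$. Taking $\frac16$-nets of the three spheres and using $N\le2n$ gives $\mathbb P(G\notin\Omega)\le2\cdot13^{4n}e^{-L^2n/16}$. We fix an absolute constant $L$ that makes this at most $e^{-n}$, and set

$$t=\delta^3/(60p^2L^2).$$

Identify $\mathbb R^{n\times p}$ with $\mathbb R^p\otimes\mathbb R^n$. For $X$ of rank $p$, let $\Pi_X$ be the orthogonal projector onto $(\mathrm{range}\,X)^\perp$, and define

$$J_XW=n^{-1/2}\big(x_j^\top G_i\Pi_Xw_l+x_l^\top G_i\Pi_Xw_j\big)_{j<l,\ i\le N},$$

$$P_X=(I\otimes\Pi_X)\,t(tI+J_X^\top J_X)^{-1}.$$

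Let $P_X^0$ be the orthogonal projector onto $\{W:X^\top W=0,\ J_XW=0\}$. Then

$$P_X^0\preceq P_X\preceq I,\qquad\mathrm{tr}\,P_X^0\ge\kappa. \tag{9}$$

The projector $P_X^0$ can be discontinuous in $X$, so we estimate $P_X$ instead. By the resolvent identity and the bound $\|J(tI+J^\top J)^{-1}\|\le1/(2\sqrt t)$, the map $J\mapsto t(tI+J^\top J)^{-1}$ is $t^{-1/2}$-Lipschitz in both the operator and the Frobenius norm.

Call $(U,\hat R,S)$ *admissible* if $U\in\mathbb R^{n\times p}$ has orthonormal columns and $\hat R_1,\dots,\hat R_N,S$ are symmetric $p\times p$ matrices with zero diagonal such that

$$\sum_i\|\hat R_i\|_F^2=1,\qquad\|S\|_F\le4pL.$$

For such a triple put

$$Z=n^{-1/2}\sum_i\hat R_i\otimes G_i,\qquad Y=Z+S\otimes I,\qquad\Psi(P)=L\,\mathrm{tr}(PY)-\mathrm{tr}(PYPZ).$$

On $\Omega$, bounding $Z$ block by block gives $\|Z\|\le L$ and $\|Y\|\le5pL$. If $P$ is an orthogonal projector, then $\Psi(P)=\mathrm{tr}\big(PYP(LI-Z)\big)$. For such $P$ and for $G\in\Omega$,

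$$PYP\succeq0\quad\Longrightarrow\quad\Psi(P)\ge0. \tag{10}$$

**Lemma 4** *Uniformly over admissible triples,*

$$\mathbb E\,\mathrm{tr}\,P_U\le\kappa+\frac{tpn}{2\delta}+O(1),\qquad\mathbb E\,\Psi(P_U)\le-\delta^2n+O(1).$$

*Proof* By orthogonal invariance, we may take the first $p$ coordinate vectors as the columns of $U$. Regard $P=P_U$ and $J=J_U$ as operators defined on $\mathbb R^p\otimes\mathbb R^{n-p}$. Then

$$J=n^{-1/2}\sum_{a=1}^pT_a\otimes\Gamma_a,\qquad(\Gamma_a)_{ik}=(G_i)_{a,p+k}.$$

Here $T_a\in\mathbb R^{q\times p}$ has a one in row $\{a,b\}$ and column $b$ for each $b\ne a$, and zeros elsewhere. In particular $\sum_aT_aT_a^\top=2I$. The entries of the $\Gamma_a$ are independent standard Gaussians. They are independent of the lower right $(n-p)\times(n-p)$ blocks $G_i'$ of the $G_i$.

Let $\Theta$ be the $p\times p$ matrix of traces of the blocks of $P$. Permuting the columns of $U$ or changing their signs conjugates $\Theta$ accordingly and preserves its law. Hence $\mathbb E\Theta=\theta I$, and $\delta n\le\theta\le n$ by (9). Each entry of $\Theta$ is $O(1)$-Lipschitz in $(\Gamma_a)$. The Gaussian Poincaré inequality [5] therefore gives

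$$\mathbb E\|\Theta-\theta I\|_F^2=O(1). \tag{11}$$

Let $H=(tI+JJ^\top)^{-1}$ and $V=J^\top H$. Then $P=I-J^\top HJ$ and $\mathrm{tr}\,P=\kappa+t\,\mathrm{tr}\,H$. Write $J=\sum_sg_sJ_s$, where $s=(a,i,k)$ and $g_s=(\Gamma_a)_{ik}$. Gaussian integration by parts yields

$$Nq\ge\mathbb E\,\mathrm{tr}(JJ^\top H)=\mathbb E\sum_s\mathrm{tr}(J_sPJ_s^\top H)-\mathbb E\sum_s\mathrm{tr}(J_sVJ_sV). \tag{12}$$

We have $\sum_sJ_sPJ_s^\top=n^{-1}\sum_aT_a\Theta T_a^\top\otimes I$. By (11) and $\mathrm{tr}\,H=O(n)$, the first term on the right of (12) is $(2\theta/n)\,\mathbb E\,\mathrm{tr}\,H+O(1)$. The sum in the second term equals

$$\frac1n\sum_{a,i,k}\ \sum_{b,b'\ne a}V_{(b,k),(\{a,b'\},i)}\,V_{(b',k),(\{a,b\},i)}.$$

Its absolute value is at most $2\|V\|_F^2/n=O(1)$. Since $Nq\le pn$, we obtain $\mathbb E\,\mathrm{tr}\,H\le pn/(2\delta)+O(1)$. This proves the first claim.

In $\Psi(P)$, the operator $Z$ enters only through the blocks $G_i'$, so the terms linear in $Z$ have mean zero. Also $\mathbb E\,\mathrm{tr}(P(S\otimes I))=\theta\,\mathrm{tr}\,S=0$. For a fixed matrix $M$ we have $\mathbb E[G_i'MG_i']=(\mathrm{tr}\,M)I+M^\top$. Apply this to the blocks of $P$, conditionally on $(\Gamma_a)$. The transposed terms contribute at most $\|P\|_F^2/n\le p$ in absolute value. Using (11), we get

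$$\mathbb E\,\mathrm{tr}(PZPZ)=\frac1n\,\mathbb E\sum_i\mathrm{tr}(\Theta\hat R_i\Theta\hat R_i)+O(1)=\frac{\theta^2}n+O(1).$$

Since $\theta\ge\delta n$, the second claim follows. ∎

**Lemma 5** *With probability tending to one as $N\to\infty$, we have $G\in\Omega$ and, simultaneously for all admissible triples,*

$$\mathrm{tr}\,P_U\le\kappa+tpn/\delta,\qquad\Psi(P_U)\le-\delta^2n/2. \tag{13}$$

*Proof* Let $\Phi$ be either $n^{-1}\mathrm{tr}\,P_U$ or $n^{-1}\Psi(P_U)$. On $\Omega$, the factors $P_U,Y,Z$ have norm $O(1)$ and are $O(1)$-Lipschitz in $(U,\hat R,S)$ for the operator norm. Thus $\Phi$ is $O(1)$-Lipschitz in these parameters.

As functions of $G$, both $J_U$ and $Z$ are $O(n^{-1/2})$-Lipschitz for the Frobenius norm. Since $|\mathrm{tr}\,M|\le\sqrt{pn}\,\|M\|_F$, the function $\Phi$ is $O(1/n)$-Lipschitz in $G\in\Omega$.

Let $\bar G$ be the Euclidean projection of $G$ onto $\Omega$. For each fixed triple and each $\zeta>0$, Gaussian concentration [5] gives

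$$\mathbb P\big(|\Phi(\bar G)-\mathbb E\Phi(\bar G)|>\zeta\big)\le2e^{-c\zeta^2n^2},\qquad c=c(p,\varepsilon)>0.$$

Moreover $\mathbb E\Phi(\bar G)-\mathbb E\Phi(G)\to0$ uniformly. Indeed, $\mathbb P(G\notin\Omega)\le e^{-n}$, while the second moments of $\Phi(G)$ and $\Phi(\bar G)$ grow at most polynomially in $n$.

The admissible triples lie in a ball of radius $O(1)$ in dimension $O(n)$. For small $\zeta$, they therefore have a $\zeta$-net of size $(O(1)/\zeta)^{O(n)}$. For a small fixed $\zeta$, a union bound over the net and Lemma 4 prove (13). ∎

**Theorem 3** *Fix $p\ge2$ and $\varepsilon>0$. Let the data be given by (7), with $n=n_N$ and $\tau=\tau_N\to\infty$. With probability tending to one as $N\to\infty$:*

1. *if $n\le N(p-1)/2$, there is no exact diagonalizer;*
2. *if $n\ge(1+\varepsilon)N(p-1)/2$, every second-order point is an exact diagonalizer.*

*Proof* For $X$ of rank $p$, exactness imposes $Nq$ independent linear conditions on the data. In part 1, $Nq>p(n-1)=\dim\mathcal{OB}(n,p)$. By Sard's theorem, almost surely no exact diagonalizer has rank $p$. On the other hand, $\mathbb E\|\sum_iG_i\|=O(\sqrt{Nn})=O(N)$, so $\sum_iA_i$ is positive definite with probability tending to one. In that event every exact diagonalizer has rank $p$. This proves part 1.

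For part 2, Theorem 1 allows us to assume (8). We work on the event of Lemma 5. Suppose that $X$ is a second-order point with $F=F(X)>0$.

We first show that $X$ is nearly orthonormal. Let $v$ be a unit vector orthogonal to all columns of $X$. Lemma 1 gives

$$\lambda_j\le v^\top M_jv=\sum_{l\ne j}\sum_i(v^\top G_ix_l)^2\le pL^2n.$$

Hence $F\le p^2L^2n$. For $j\ne l$, the triangle inequality in $\mathbb R^N$ gives $\tau\sqrt N\,|x_j^\top x_l|\le\sqrt{\lambda_j}+L\sqrt n$. Thus $\|X^\top X-I\|=O(1/\tau)$.

For large $N$, the singular values of $X$ therefore exceed $\frac12$. Its polar factor $U$ has the same range, and $\|X-U\|=O(1/\tau)$. It follows that

$$\|P_X-P_U\|=O(1/\tau). \tag{14}$$

Next put $\hat R_i=R_i/\sqrt F$ and $S=\tau\sum_iR_i/\sqrt{nF}$. Dividing (2) by $\sqrt{nF}$ gives

$$XS=X\Lambda/\sqrt{nF}-Z(X).$$

The right side has Frobenius norm at most $\sqrt{F/n}+L\sqrt p\le2pL$. So $\|S\|_F\le4pL$, and $(U,\hat R,S)$ is admissible.

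Every $W$ in the range of $P_X^0$ is tangent and satisfies $D_i(W)=0$ for all $i$. For such $W$, (3) gives

$$0\le\sum_i\mathrm{tr}(R_iW^\top A_iW)=\sqrt{nF}\,\langle W,YW\rangle.$$

Hence $\Psi(P_X^0)\ge0$ by (10).

On the other hand, (9), (13) and (14) bound the trace norm:

$$\|P_U-P_X^0\|_1\le\|P_U-P_X\|_1+\mathrm{tr}\,P_X-\kappa\le tpn/\delta+O(n/\tau).$$

By (13) and the choice of $t$,

$$\Psi(P_X^0)\le\Psi(P_U)+3L\|Y\|\,\|P_U-P_X^0\|_1\le-\delta^2n/4+O(n/\tau).$$

This is negative for large $N$, a contradiction. ∎

## 6 Consequences for line-search methods

Algorithm 1 of [12] computes $X_{k+1}=\mathrm{Ret}_{X_k}(\alpha_kz_k)$, where $\mathrm{Ret}$ is a retraction and $0<\alpha_k\le\alpha_M$. With $g_k$ the Riemannian gradient, its directions and steps satisfy

$$\langle g_k,z_k\rangle\le-c_1\|g_k\|^2,\qquad\|z_k\|\le c_2\|g_k\|,$$

$$F(X_{k+1})\le C_k+\rho_1\alpha_k\langle g_k,z_k\rangle-\rho_2\alpha_k^2\|z_k\|^2. \tag{15}$$

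Here $c_1,c_2>0$ and $\rho_1,\rho_2\in(0,1)$, and all norms in this section are Frobenius norms. For a fixed $\eta\in[0,1)$, the reference values are defined by $Q_0=1$, $C_0=F(X_0)$ and

$$Q_{k+1}=\eta Q_k+1,\qquad C_{k+1}=(\eta Q_kC_k+F(X_{k+1}))/Q_{k+1}.$$

They are nonincreasing and satisfy $C_k\ge F(X_k)$ [12].

**Corollary 1**

1. *Let $\bar X$ be one of the spurious local minimizers of Theorems 1 and 2. For any fixed retraction and parameters, every run started sufficiently close to $\bar X$ satisfies $F(X_k)\ge F(\bar X)>0$ for all $k$.*
2. *Suppose every second-order point is exact, as in Theorem 1(1) or Theorem 3(2). Take $z_k=-g_k$, column normalization as the retraction, and a sufficiently small constant trial step. Then $X_k$ converges to an exact diagonalizer for almost every $X_0$.*

*Proof* Part 1 uses a standard argument; compare [2,13]. Since $F$ is analytic, on a ball about $\bar X$ we have $F\ge F(\bar X)$ and the Łojasiewicz inequality $\|\mathrm{grad}\,F\|\ge c(F-F(\bar X))^\vartheta$, with $\frac12\le\vartheta<1$.

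Put $\sigma_k=\alpha_k\|z_k\|$, and let $\lesssim$ hide constants independent of the run. Then $\|X_{k+1}-X_k\|\lesssim\sigma_k\lesssim\|X_k-\bar X\|$. So a step from a smaller ball $\mathcal V$ cannot leave the first ball.

Write $f_k=F(X_k)-F(\bar X)$ and $\gamma_k=C_k-F(\bar X)$. While the iterates stay in $\mathcal V$, (15) gives

$$\gamma_k-\gamma_{k+1}\ge(1-\eta)(\gamma_k-f_{k+1})\gtrsim\sigma_k\|g_k\|+\sigma_k^2.$$

If $f_k\ge\gamma_k/2$, the Łojasiewicz inequality and concavity give $\sigma_k\lesssim\gamma_k^{1-\vartheta}-\gamma_{k+1}^{1-\vartheta}$. Otherwise $k\ge1$ and $\gamma_k\le\frac{1+\eta}2\gamma_{k-1}$, so $\sigma_k\lesssim\sqrt{\gamma_k}\lesssim\sqrt{\gamma_{k-1}}-\sqrt{\gamma_k}$. Summing gives $\sum_k\sigma_k\lesssim f_0^{1-\vartheta}+\sqrt{f_0}$. A run started close enough to $\bar X$ therefore never leaves $\mathcal V$.

In part 2, a small constant step satisfies (15) even with $F(X_k)$ in place of $C_k$. The preceding estimate, applied with $\eta=0$ near a cluster point, shows that $X_k$ converges to a stationary point. By [8], this iteration on a compact submanifold, with a small enough step, converges to a stationary point having a negative Hessian eigenvalue only from a null set of starting points. For almost every $X_0$, the limit is thus a second-order point, and hence exact. ∎

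## 7 Concluding remarks

For real data with $n\ge\max\{p,3\}$, all local minimizers of (1) are exact for all data if and only if $n>N(p-1)$. Over $\mathbb C$, the bound drops by $\lfloor N/2\rfloor$. For the Gaussian model (7), with $p$ fixed and $N,\tau\to\infty$, asymptotically half the dimension suffices, and no smaller fraction does.

Two questions remain open. For real positive definite data, our bounds leave a gap between $(N-1)(p-1)$ and $N(p-1)$. Also, Theorem 3 covers neither the non-scalar shift nor the regime $p\gg N$ used in [12], so the behavior of those random instances below the threshold of Theorem 1 is unresolved.

## References

1. P.-A. Absil and K. A. Gallivan. Joint diagonalization on the oblique manifold for independent component analysis. In *Proceedings of IEEE ICASSP*, volume 5, 2006.
2. P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.
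3. P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.
4. P. V. M. Blagojević and R. Karasev. Extensions of theorems of Rattray and Makeev. arXiv:1011.0869.
5. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Communications on Pure and Applied Mathematics*, 73(3):581–608, 2020.
7. E. Knill, R. Laflamme, and L. Viola. Theory of quantum error correction for general noise. *Physical Review Letters*, 84:2525–2528, 2000.
8. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.
9. R.-C. Li, D. Lu, L. Wang, and L.-H. Zhang. An NPDo approach for principal joint block diagonalization. arXiv:2601.06410, 2026.
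10. X.-L. Li and X.-D. Zhang. Nonorthogonal joint diagonalization free of degenerate solution. *IEEE Transactions on Signal Processing*, 55(5):1803–1814, 2007.
11. A. Montanari and E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735, 2024.
12. H. Oviedo. Global convergence of Riemannian line search methods with a Zhang-Hager-type condition. *Numerical Algorithms*, 2022.
13. Y. Qian, T. Tao, S. Pan, and H. Qi. Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems. *SIAM Journal on Optimization*, 2025.
14. R. Vollgraf and K. Obermayer. Quadratic optimization for simultaneous matrix diagonalization. *IEEE Transactions on Signal Processing*, 54(9):3270–3278, 2006.
15. I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM Journal on Optimization*, 30(3):2577–2602, 2020.
16. H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM Journal on Optimization*, 14(4):1043–1056, 2004.
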